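# The Price of Private Design Spaces in Collaborative Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative learning platform can pay for data with data, and so steer its members toward the experiments that the pool lacks. Huang, Karimireddy and Jordan found the information-maximizing way to do this in linear experiment design when every design space and cost is known. We determine what is lost when both are private. Throughout, designs are fractional, costs are linear and may vary across experiments, and submitted data are verifiable. A known number $n$ bounds the number of agents, the dimension, and the scale and conditioning of the instance. For agents who use the D-criterion and share their data when indifferent, we give a one-pass dominant-strategy mechanism without money whose D-efficiency, relative to the complete-information optimum, is $\Omega(1/\log^2 n)$. This order is optimal among individually rational mechanisms, even Bayesian ones that know the prior. If the agents use the A-, E-, V- or G-criterion instead, every individually rational dominant-strategy mechanism loses a factor $n^{\Omega(1)}$ in the worst case.

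## 1 Introduction

The value of a pooled data set depends on which observations it contains. A member of a consortium may be the only one able to study some sub-population, and yet prefer to spend most of her budget on measurements that everyone else also takes. A platform without money has one way to change her plans: it controls her access to the other members' data.

Consider a network of disease registries. The coordinator can inspect the records that a registry submits. It usually cannot tell which other patient groups the registry could have reached, or at what expense. A registry that reveals cheap access to a rare group can expect to be asked for more, so it has a reason to stay silent.

Huang, Karimireddy and Jordan [1] modeled such collaborations as *principal-agent experiment design*. They identified the largest amount of information that agents can be induced to produce, and gave a mechanism that attains it under the D-criterion. That mechanism is computed from all design spaces and costs, and they list unknown design spaces first among their open directions. This leads to our first question.

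*How much of the maximum information can be obtained by a principal who knows neither the design spaces nor the costs?*

They also showed that the D-criterion is the only standard criterion under which unconditional sharing allocates samples efficiently. That result concerns one particular mechanism, which leaves a second question.

*Does the agents' criterion still matter when the principal may use any mechanism?*

We answer both in the worst case over *$n$-bounded* instances, in which $n$ bounds size, scale and conditioning (Assumption 2.1). Costs are linear, data cannot be fabricated, and the principal's objective is the log-determinant. The *ratio* of a mechanism is the factor by which its data would have to be replicated to match the optimum of [1]. Our contributions are the following.

- **A mechanism with ratio $O(\log^2 n)$ under the D-criterion** (Theorem 4.3). Each agent earns credit equal to the information she adds, and spends it on pooled data at leverage-score prices. The mechanism needs to know only $n$, visits each agent once, and has dominant strategies. Withholding data never helps an agent, and we assume that she shares when indifferent. Federated learning and isolated learning both have polynomial ratio.
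- **A matching $\Omega(\log^2 n)$ lower bound** (Theorem 5.1). It holds for randomized Bayesian mechanisms with interim participation constraints, even when types are i.i.d. from a known prior.
- **A polynomial lower bound for the other criteria** (Theorem 5.2). Under the A-, E-, V- and G-criteria, and Kiefer's $\Phi_p$ for any fixed $p>0$, every individually rational dominant-strategy mechanism has ratio $n^{\Omega(1)}$.

Both lower bounds use costs that vary across an agent's experiments. Remark 3.3 relates this to the cost model of [1].

**Related work.** Karimireddy, Guo and Jordan [2] introduced data maximization by accuracy shaping for exchangeable samples, and treated private costs with two possible values and a known prior. Hakim, Papadimitriou and Yannakakis [3] study a one-for-one exchange of exchangeable samples. Its maximal equilibrium is Pareto optimal and, under enforcement assumptions, truthful. In both models an agent chooses only a quantity, and Example 3.4 shows that adjusting quantities is not enough here. Procaccia, Shao and Shapira [4] elicit private data distributions, with known costs and monetary payments. Horel, Ioannidis and Muthukrishnan [5] buy experiments with known covariates from a monetary budget. Chen, Zhu and Kandasamy [6] address fabricated data, which we exclude. We know of no earlier mechanism without money that approximates the optimum of [1] when design spaces are private.

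Several of our ingredients have precedents. Sim et al. [7] value data by information gain and deliver rewards by adding noise. Paying successive participants for their increments is the principle of Hanson's market scoring rules [8]. Our last step in the upper bound follows the primal-dual analysis of online allocation [9], developed for the semidefinite cone by Eghbali, Saunderson and Fazel [10]. It also uses the log-determinant bound on online leverage scores [11]. The first lower bound uses Myerson's envelope argument [12], and the second is a form of double marginalization [13]. The new parts are the exchange rule, the inequality that its best responses satisfy (Proposition 4.2), and the two hard instances.

**Notations.** We write $\preceq$ for the Loewner order, $J^\dagger$ for the Moore–Penrose inverse, and $e_i$ for the standard basis vectors. Logarithms are natural, and $\log^+ t=\max\{\log t,0\}$. We have not optimized constants.

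## 2 Experiment Design with Private Types

### 2.1 Agent utility

An experiment $x\in\mathbb R^d$ returns a response distributed as $\mathcal N(\theta^\top x,1)$. There are $K$ agents. The *type* of agent $k$ is a finite design space $\mathcal X_k\subset\mathbb R^d\setminus\{0\}$ with costs $c_k(x)>0$. A design $w_k\in\mathbb R_+^{\mathcal X_k}$ costs $c_k\cdot w_k$ and produces the information matrix
$$S(w_k)=\sum_{x\in\mathcal X_k}w_k(x)\,xx^\top .$$
The pooled information is $M(w)=\sum_k S(w_k)$. In [1] each $c_k$ is constant on $\mathcal X_k$.

Agent $k$ cares about predictions on $\operatorname{span}\mathcal X_k$. Let $r_k$ be the dimension of this subspace, and let the columns of $A_k\in\mathbb R^{d\times r_k}$ be an orthonormal basis of it. If she holds information $J\succeq0$, her *local information* $C_k(J)$ is defined by
$$z^\top C_k(J)z=\min\{\theta^\top J\theta:\ A_k^\top\theta=z\}.$$
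When nonsingular, this matrix equals $(A_k^\top J^\dagger A_k)^{-1}$, as in [1] (see Lemma B.2). Her utility is
$$u_k(w_k,J)=f_k\big(C_k(J)^{-1}\big)-c_k\cdot w_k ,$$
and it is $-\infty$ if $C_k(J)$ is singular. The D-criterion is $f_k(\Sigma)=-\log\det\Sigma$. We assume it everywhere except in Theorem 5.2. Working alone, the agent obtains
$$v_k^*=\max_{w_k}u_k\big(w_k,S(w_k)\big).$$

### 2.2 Bounded instances

Let
$$B_k=\frac1{|\mathcal X_k|}\sum_{x\in\mathcal X_k}\frac{xx^\top}{c_k(x)}$$
be the information that agent $k$ gets by spreading one unit of cost evenly over her experiments.

**Assumption 2.1 ($n$-bounded instance).** The design spaces together span $\mathbb R^d$, and for a number $n\ge2$ known to the principal:

1. $K\le n$ and $d\le n$;
2. $\|x\|^2\le n\,c_k(x)$ for all $k$ and $x\in\mathcal X_k$;
3. for each $k$, the nonzero eigenvalues of $B_k$ and of $B_1+\dots+B_k$ are at least $1/n$.

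Every spanning instance is $n$-bounded for all large $n$. The condition on partial sums refers to the order in which the agents will be visited. It follows from the condition on the individual $B_k$ if, for example, the first agent has full rank or all experiments are coordinate vectors. Overestimating $n$ polynomially changes our upper bound by only a constant factor.

## 3 Principal-Agent Design under Incomplete Information

### 3.1 Mechanisms and strategic behavior

**Definition 3.1 (Mechanism).** A mechanism maps reported types to possibly random matrices $(S_k,J_k)_{k\le K}$ with
$$0\preceq J_k\preceq M:=\sum_jS_j,\qquad \mathbb E\operatorname{tr}M<\infty .$$
Agent $k$ delivers data with information matrix $S_k$, using her cheapest design that does so, and ends up holding information $J_k$. Her utility is $-\infty$ if she cannot deliver $S_k$.

A mechanism is *truthful* if a true report maximizes each agent's expected utility whatever the others report. It is *individually rational* if, at every truthfully reported profile, each agent's expected utility is at least $v_k^*$. These expectations are over the mechanism's coins. Given a prior with independent types, *Bayesian truthfulness* and *interim individual rationality* are the weaker conditions in which we also average over the other agents' types. By the revelation principle, lower bounds for these classes cover the corresponding equilibria of indirect mechanisms.

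### 3.2 The benchmark

Call a design $w$ *individually rational* if $u_k(w_k,M(w))\ge v_k^*$ for all $k$, and let
$$\mathrm{OPT}=\sup\{\log\det M(w):\ w\text{ is individually rational}\}.$$
This is the maximum information of [1, Proposition 5.1]. In their model a fully informed principal attains it [1, Proposition 5.3].

**Definition 3.2 (Ratio).** The ratio of a mechanism on an instance is
$$\exp\Big(\tfrac1d\big(\mathrm{OPT}-\mathbb E\log\det M\big)\Big).$$

Its reciprocal is the D-efficiency relative to the optimum.

**Remark 3.3 (Private costs and private design spaces).** Replace each experiment $x$ by $x/\sqrt{c_k(x)}$ at unit cost. This changes neither the agent's subspace nor the cost of any information matrix. Hence Theorem 5.1 also holds with known unit costs and private design spaces, provided that the principal sees a contribution only through its sufficient statistics $(X^\top X,X^\top Y)$. Our lower bounds do not cover a principal who can count raw samples and also knows that all of an agent's experiments cost the same. The upper bound covers every one of these cases.

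**Example 3.4 (Quantity is not enough).** Let $m\ge2$, $K=m$ and $d=2m$. Agent $k$ has the shared experiments $e_1,\dots,e_m$ and her own experiment $e_{m+k}$, all at unit cost. The instance is $n$-bounded with $n=2m$.

Alone, an agent samples each experiment once, so $v_k^*=-(m+1)$ and $\det M^{1/d}=\sqrt m$. Under federated learning, where everyone receives $M$, every pure Nash equilibrium has $M=I$. Now let each agent put weight $1/2$ on every shared experiment and $m/2$ on her own. This costs her $m$ and gives $M=(m/2)I$, so it is individually rational.

Thus federated learning has ratio at least $n/4$, and isolation has ratio at least $\sqrt{n/8}$. By Lemma B.3, an individually rational rescaling of the isolated designs gains at most a factor $12\log n$. A good mechanism must change *which* experiments are run.

## 4 Information Maximization by Exchange

### 4.1 The exchange mechanism

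> **Algorithm 1: Leverage exchange.** Set $\lambda=n^{-2}$ and $N_0=0$. For $k=1,\dots,K$:
>
> 1. The principal announces the information matrix $N=N_{k-1}$ of the pool, but not the responses.
> 2. Agent $k$ chooses a design $w_k$ and submits the data. With $S_k=S(w_k)$, she earns the credit
> $$\Gamma_k=\log\det(\lambda I+N+S_k)-\log\det(\lambda I+N).$$
> 3. She chooses any matrix $Z_k$ with
> $$0\preceq Z_k\preceq N,\qquad \operatorname{tr}(N^\dagger Z_k)\le\Gamma_k .$$
> 4. The principal sends her a statistic of the earlier data with information $Z_k$, and sets $N_k=N+S_k$.

The agent keeps her own data, so $J_k=S_k+Z_k$. The price of information $xx^\top$ is the leverage score $x^\top N^\dagger x$. Directions that are scarce in the pool therefore earn more and cost more.

**Implementing the mechanism.** Let $\hat\theta=N^\dagger X^\top Y$ be the least-squares estimate from the earlier data. The principal sends $Z_k\hat\theta+\xi$, where $\xi\sim\mathcal N(0,\,Z_k-Z_kN^\dagger Z_k)$ is independent noise. This covariance is positive semidefinite by Lemma B.1. The message has law $\mathcal N(Z_k\theta,Z_k)$, which is the law of the sufficient statistic of an experiment with information $Z_k$.

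**Proposition 4.1 (Incentives).** *Under the D-criterion, every agent has an optimal choice $(w_k,Z_k)$ for every announced $N$. Making such a choice is a dominant strategy and gives her utility at least $v_k^*$. She cannot gain by keeping collected data out of the pool. The direct mechanism that makes these choices from reported types is truthful and individually rational.*

An agent may be indifferent about sharing. The first agent, for instance, has nothing to buy. We assume that agents then submit what they collect, as the protocol of [1] requires of all participants.

### 4.2 The information guarantee

The next inequality drives the analysis. If an agent still has a cheap experiment of high leverage after her turn, then she must already have added a lot to the pool.

**Proposition 4.2 (Best responses).** *Under the D-criterion, suppose agent $k$ chooses optimally and submits all her data. Then every $x\in\mathcal X_k$ lies in the range of $N_k$, and*
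$$x^\top N_k^\dagger x\le c_k(x),\tag{1}$$
$$r_k\cdot\frac{x^\top(\lambda I+N_k)^{-1}x}{c_k(x)}\le\operatorname{tr}(N_k^\dagger S_k)+\Gamma_k .\tag{2}$$

Inequality (1) also holds at an equilibrium of federated learning. The improvement is the factor $r_k$ in (2). An isolated agent spends exactly $r_k$, so the left side of (2) measures what she could add by directing that entire budget to $x$. The mechanism obtains this without being told $r_k$.

**Theorem 4.3 (Near-maximal information).** *Consider an $n$-bounded instance in which the agents use the D-criterion, choose optimally and submit all their data. The final pool $M=N_K$ of Algorithm 1 is nonsingular, and every individually rational design $w'$ satisfies*
$$\operatorname{tr}\big(M^{-1}M(w')\big)\le864\,d\log^2n .\tag{3}$$
*In particular, the ratio is at most $864\log^2n$.*

**Remark 4.4 (Sub-populations).** Let $C$ be the local information map of any $r$-dimensional subspace. Lemma B.2 gives $\operatorname{tr}\big(C(M)^{-1}C(M(w'))\big)\le\operatorname{tr}(M^{-1}M(w'))$. So, in D-efficiency on that subspace, the same pool is within a factor $864(d/r)\log^2n$ of every individually rational design, including one tailored to the subspace.

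## 5 Limits of Truthful Mechanisms

### 5.1 Two logarithms are necessary

**Theorem 5.1 (Matching lower bound).** *There is an absolute constant $\alpha>0$ with the following property. For every large $n$ there is a finitely supported prior on $n$-bounded instances, with public design spaces $\{e_1,\dots,e_d\}$ and i.i.d. private cost vectors, under which every Bayesian truthful, interim individually rational mechanism for D-criterion agents satisfies*
$$\frac1d\,\mathbb E\big[\mathrm{OPT}-\log\det M\big]\ge\log(\alpha\log^2n).$$

Together with Theorem 4.3, this shows that under the D-criterion the best worst-case ratio of a truthful, individually rational mechanism on $n$-bounded instances is $\Theta(\log^2n)$.

In the hard instance each agent is a specialist in a window of coordinates whose width is private. The width ranges over $\Theta(\log n)$ scales. Each doubling of the width lowers the logarithm of her costs on a constant fraction of the window by $\Theta(\log n)$. A broad specialist can imitate every narrower one, so the rent that must be left to her accumulates over both ranges.

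### 5.2 The other criteria lose a polynomial factor

Write $\bar x=A_k^\top x$, and consider the losses
$$\mathcal L_A=\operatorname{tr}\Sigma,\qquad \mathcal L_E=\|\Sigma\|_2,\qquad \mathcal L_V=\frac1{|\mathcal X_k|}\sum_{x\in\mathcal X_k}\bar x^\top\Sigma\bar x,\qquad \mathcal L_G=\max_{x\in\mathcal X_k}\bar x^\top\Sigma\bar x,$$
along with Kiefer's family $\mathcal L_p=(\operatorname{tr}\Sigma^p)^{1/p}$ for $0<p<\infty$ [14]. The quantities $v_k^*$ and $\mathrm{OPT}$ are now computed with the agents' new criterion. The principal's objective is still $\log\det M$.

**Theorem 5.2 (Polynomial lower bound).** *Fix one of these losses $\mathcal L$. Suppose that all agents use the criterion $-\mathcal L$, or that all use $-\log\mathcal L$. There is $\alpha>0$ such that, for every large $n$, every truthful and individually rational mechanism has ratio at least $n^\alpha$ on some $n$-bounded instance. This holds for randomized mechanisms, and even if design spaces are public and each agent has at most one private cost, with two possible values.*

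The statement for $-\log\mathcal L$ shows that the logarithm in the D-criterion does not explain the separation. Under these losses, an isolated agent spends almost everything on her most expensive direction. Help in that direction frees her budget at a private exchange rate. In the hard instance help passes along a chain of agents, and information rent takes a constant fraction at each link.

## 6 Conclusions

On $n$-bounded instances with linear, experiment-dependent costs and verifiable data, private types cost a factor $\Theta(\log^2n)$ when agents use the D-criterion. One posted exchange rule attains this order. Under the other standard criteria, truthful and individually rational mechanisms lose a polynomial factor.

Three questions remain open. The exchange guarantees participation but may release only a small part of the pool, and we have not studied how information trades off against the agents' welfare. We do not know whether the condition on partial sums in Assumption 2.1 can be removed by a mechanism with several rounds. Finally, Theorem 5.2 concerns dominant strategies, and its Bayesian analogue is unresolved.

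## A Omitted Proofs

### A.1 Proof of Proposition 4.1

Agent $k$'s payoff depends only on her own choice and on $N_{k-1}$, which she cannot influence. Her feasible set is closed, and $Z_k$ is bounded on it. Her utility is upper semicontinuous and tends to $-\infty$ as $\|w_k\|\to\infty$. Her isolated optimum with $Z_k=0$ is feasible and has value $v_k^*$. Hence an optimal choice exists, is dominant, and is worth at least $v_k^*$.

Credit is nondecreasing in the submitted matrix, so submitting withheld data keeps any purchase affordable. In the direct mechanism, a false report only selects another pair $(S_k,Z_k)$ from the same menu. ∎

### A.2 Proof of Proposition 4.2

Drop the index $k$, except in $N_k=N+S$. Replacing $Z$ by $AC(Z)A^\top\preceq Z$ keeps the choice feasible and does not change the utility (Lemma B.2). So assume $Z=AC(Z)A^\top$. Put
$$Q=C(Z+S),\qquad R=C(N+S),\qquad \hat N=AC(N)A^\top\preceq N .$$
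The optimal utility is finite, so $0\prec Q\preceq R$. By Lemma B.2(c), $\mathcal X$ lies in the range of $N_k$ and $R^{-1}=A^\top N_k^\dagger A$.

Fix $x\in\mathcal X$, and write $\bar x=A^\top x$ and
$$\ell=\frac{x^\top(\lambda I+N_k)^{-1}x}{c(x)} .$$
Suppose the agent spends a small extra amount $\epsilon$ on $x$. By the matrix determinant lemma, her credit rises by $\log(1+\epsilon\ell)$. Let her replace $Z$ by
$$(1-t)Z+t\hat N\preceq N,\qquad t=\frac{\log(1+\epsilon\ell)}{r}.$$
By Lemma B.1(c), the price rises by at most $t\operatorname{tr}(N^\dagger\hat N)\le tr$. So the new choice is feasible. By Lemma B.2(b), her local information becomes
$$Q+t(R-Q)+\epsilon\,\bar x\bar x^\top/c(x).$$
The right derivative of her utility at $\epsilon=0$ is nonpositive, which gives
$$\frac{\ell}{r}\Big(\operatorname{tr}(Q^{-1}R)-r\Big)+\frac{\bar x^\top Q^{-1}\bar x}{c(x)}\le1 .\tag{4}$$

The first term of (4) is nonnegative, and
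$$\bar x^\top Q^{-1}\bar x\ \ge\ \bar x^\top R^{-1}\bar x\ =\ x^\top N_k^\dagger x\ \ge\ \ell\,c(x).$$
This proves (1). It also turns (4) into $\ell\operatorname{tr}(Q^{-1}R)\le r$. Cauchy–Schwarz, applied to the eigenvalues of $Q^{-1}R$, gives $\operatorname{tr}(Q^{-1}R)\operatorname{tr}(R^{-1}Q)\ge r^2$. Therefore
$$r\ell\le\operatorname{tr}(R^{-1}Q)=\operatorname{tr}\big(N_k^\dagger(S+Z)\big)\le\operatorname{tr}(N_k^\dagger S)+\operatorname{tr}(N^\dagger Z)\le\operatorname{tr}(N_k^\dagger S)+\Gamma .$$
The second inequality is Lemma B.1(a), since the range of $Z$ lies in that of $N$. This proves (2). ∎

### A.3 Proof of Theorem 4.3

**Step 1: the pool is well conditioned.** For $j\le k$ and $x\in\mathcal X_j$, inequality (1) and Lemma B.1(b) give $xx^\top/c_j(x)\preceq N_j\preceq N_k$. Averaging over $x$ and summing over $j$ gives
$$B_1+\dots+B_k\preceq nN_k .$$
Both sides have range $\operatorname{span}(\mathcal X_1\cup\dots\cup\mathcal X_k)$. So the nonzero eigenvalues of $N_k$ are at least $n^{-2}=\lambda$. Hence $M$ is nonsingular, and
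$$N_k^\dagger\preceq2(\lambda I+N_k)^{-1}.\tag{5}$$

**Step 2: credit bounds the remaining leverage.** Concavity of $\log\det$ gives $\operatorname{tr}\big((\lambda I+N_k)^{-1}S_k\big)\le\Gamma_k$. By (5), the right side of (2) is then at most $3\Gamma_k$. Using Lemma B.1(a), then (5), then (2), we get
$$x^\top M^{-1}x\le x^\top N_k^\dagger x\le\frac{6\Gamma_k}{r_k}\,c_k(x)\qquad\text{for all }x\in\mathcal X_k.\tag{6}$$

**Step 3: the credits telescope.** By Proposition 4.1 and $J_k\preceq M$, the mechanism's design is individually rational. Lemma B.3 gives $\operatorname{tr}M\le4n^7$, so
$$\sum_k\Gamma_k=\log\det(I+n^2M)\le d\log(1+4n^9)\le12\,d\log n .$$

Let $w'$ be individually rational. By (6) and Lemma B.3,
$$\operatorname{tr}\big(M^{-1}M(w')\big)\le\sum_k\frac{6\Gamma_k}{r_k}\,c_k\cdot w_k'\le72\log n\sum_k\Gamma_k\le864\,d\log^2n .$$
The bound on the ratio follows from the AM–GM inequality for the eigenvalues of $M^{-1}M(w')$. ∎

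### A.4 Proof of Theorem 5.1

**The prior.** Let $H=\lfloor n^{1/4}\rfloor$, $L=\log H$ and $d=H^4$. A *width* $h\in\{H,\dots,H^2\}$ has probability $p_h=1/(\zeta h^2)$, where $\zeta=\sum_{h=H}^{H^2}h^{-2}\le1$. The mean width $\mu$ satisfies $L/\zeta\le\mu\le H^2$. Take $K=\lceil d/\mu\rceil$ agents, so that $K\le d$ and $d\le K\mu\le2d$.

Each agent independently draws a width $h_k$ and an independent uniform shift $\sigma_k\in\mathbb Z_d$. Let $j_{ki}\in\{1,\dots,d\}$ be congruent to $i-\sigma_k$ modulo $d$, and set
$$t_{ki}=\frac{j_{ki}}{h_k},\qquad c_k(e_i)=\frac1{h_k}\exp\big(-Le^{-t_{ki}}\big),\qquad t_i=\min_kt_{ki}.$$
All costs lie in $[H^{-3},H^{-1}]$, so the instance is $n$-bounded. Write $w_{ki}=w_k(e_i)$. An isolated agent takes $w_{ki}=1/c_k(e_i)$ and obtains $v_k^*=\sum_i\big(\log(1/c_k(e_i))-1\big)$. Hence
$$0\le v_k^*\le\sum_i\big(2L+Le^{-t_i}\big).\tag{7}$$

**Step 1: the law of $t_i$.** The $t_i$ are identically distributed, and
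$$\Pr(t_{ki}\le s)=\frac{\mathbb E\min\{\lfloor sh_k\rfloor,d\}}d .$$
A union bound gives $\Pr(t_1\le s)\le2s$. For $1\le s\le H^2$ the displayed probability is at least $s\mu/(2d)$, so independence gives $\Pr(t_1>s)\le e^{-s/2}$. Also $t_1\le d$. Integrating these tails, for large $H$,
$$\mathbb E\log^+(1/t_1)\le2,\qquad \mathbb E\,t_1\le1+2e^{-1/2}+de^{-H^2/2}\le3 .\tag{8}$$

**Step 2: a lower bound on OPT.** Consider the design
$$w_{ki}=dL\exp\big(-t_{ki}+Le^{-t_{ki}}\big).$$
It costs agent $k$ exactly $dL\sum_{j=1}^d h_k^{-1}e^{-j/h_k}\le dL$. Its information matrix is diagonal, with
$$\log M(w)_{ii}\ge\log(dL)-t_i+Le^{-t_i}.$$
Since $\log(dL)\ge4L$, (7) gives $u_k(w_k,M(w))-v_k^*\ge dL-\sum_it_i$. The design is therefore individually rational when $\sum_it_i\le dL$. By (8) and Markov's inequality, this event has probability at least $1-3/L$.

Outside this event use the isolated designs, for which $\log M(w)_{ii}\ge Le^{-t_i}$. Since $\log(dL)\le5L$,
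$$\frac1d\,\mathbb E\,\mathrm{OPT}\ge\Big(1-\frac3L\Big)\log(dL)-3+L\,\mathbb Ee^{-t_1}\ge\log(dL)-18+L\,\mathbb Ee^{-t_1}.\tag{9}$$

**Step 3: rewards are bounded.** Fix a mechanism as in the theorem, and now let $w$ and $M$ denote its outcome. Put $T=\mathbb E\operatorname{tr}M/d$. Interim individual rationality, (7) and Jensen's inequality give
$$\mathbb E[c_k\cdot w_k]\le\mathbb E\log\det J_k\le d\log T .$$
Sum over $k$ and use that costs are at least $H^{-3}$. This gives $T\le H^7\log T\le H^7\sqrt T$, so $T\le H^{14}$. Since $p_{H^2}\ge H^{-4}$, another application of Jensen's inequality yields
$$\mathbb E[\log\det J_k\mid h_k=H^2]\le18\,dL .\tag{10}$$

**Step 4: information rent.** Let $c(j,h)=h^{-1}\exp(-Le^{-j/h})$ and $t=j/h$. We have $\log(1+1/h)\ge1/(h+1)$ and
$$e^{-j/(h+1)}-e^{-j/h}=e^{-t}\big(e^{t/(h+1)}-1\big)\ge\frac{te^{-t}}{h+1}.$$
Hence
$$\log\frac{c(j,h)}{c(j,h+1)}\ge\frac{1+Lte^{-t}}{h+1}.$$
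For $h\ge H$ the right side is at most $1$. Using $1-e^{-s}\ge s/2$ on $[0,1]$ and $h+1\le2h$, we obtain
$$c(j,h)\ \ge\ c(j,h)-c(j,h+1)\ \ge\ \frac{\phi(t)}{4h^2},\qquad \phi(t):=(1+Lte^{-t})\exp(-Le^{-t}).\tag{11}$$

Let $U_k(h)$ be agent $k$'s expected utility given $h_k=h$, and let
$$R_k(h)=\mathbb E\Big[\sum_i\phi(t_{ki})\,w_{ki}\ \Big|\ h_k=h\Big].$$
An agent of width $h+1$ may report width $h$ with her true shift. Types are independent, so Bayesian truthfulness and (11) give
$$U_k(h+1)\ge U_k(h)+\frac{R_k(h)}{4h^2}\qquad(H\le h<H^2).$$
We also have $U_k(H)\ge0$. By (11), the expected cost at width $H^2$ is at least $R_k(H^2)/(4H^4)$. Utility plus cost equals $\log\det J_k$, so summing and applying (10) gives
$$\sum_{h=H}^{H^2}\frac{R_k(h)}{4h^2}\le18\,dL .$$
Equivalently, $\sum_hp_hR_k(h)\le72\,dL/\zeta$, which is at most $72\,d\mu$. Summing over agents,
$$\mathbb E\sum_{k,i}\phi(t_{ki})\,w_{ki}\le144\,d^2 .\tag{12}$$

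**Step 5: an upper bound for the mechanism.** Define
$$\psi(t)=\min\{1,t\}\,(1+Le^{-t})\exp(-Le^{-t})\le\phi(t).$$
The function $(1+y)e^{-y}$ decreases for $y\ge0$, so $\psi$ is nondecreasing. Thus $\psi(t_i)\le\phi(t_{ki})$ for every $k$, and (12) gives
$$\mathbb E\,\frac1d\sum_i\psi(t_i)M_{ii}\le144\,d .$$
Moreover, $-\log\psi(t)\le\log^+(1/t)-\log L+t+Le^{-t}$. Since $M$ is diagonal, Jensen's inequality and (8) give
$$\frac1d\,\mathbb E\log\det M\le\log(144d)-\mathbb E\log\psi(t_1)\le\log\frac{144d}{L}+5+L\,\mathbb Ee^{-t_1}.$$
Subtracting this from (9) leaves at least $2\log L-23-\log144$. Since $L\ge\frac15\log n$ for large $n$, the theorem follows. ∎

### A.5 Proof of Theorem 5.2

Constants in this proof may depend on the criterion.

**Normalization.** Each agent below has either one unit vector or three orthonormal vectors as experiments, and we use these as the columns of $A_k$. Then $\mathcal L_V=\mathcal L_A/r_k$. The case $-\mathcal L_V$ reduces to $-\mathcal L_A$ on dividing agent $k$'s costs by $r_k$, which preserves the bounds of Assumption 2.1 checked below. The criteria $-\log\mathcal L_V$ and $-\log\mathcal L_A$ differ by a constant. So we may omit V.

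In the logarithmic case, shift the criterion to $f=-1-\log\mathcal L$. In both cases $-\mathcal L\le f\le-1-\log\mathcal L$. Every remaining loss is monotone and satisfies $\mathcal L(\Sigma)\ge\Sigma_{11}$. Hence there are $\kappa,\beta>0$ such that, for $0<\delta\le1$,
$$f(\Sigma)\le-1-\log\Sigma_{11},\tag{13}$$
$$\Sigma\preceq\operatorname{diag}(1,\delta,\delta)\ \Longrightarrow\ f(\Sigma)\ge-1-\kappa\delta^\beta .\tag{14}$$
Fix an integer $\nu\ge2$ so large that, for all $m\ge1$, the number $\delta=2^{-\nu m}$ satisfies
$$\kappa\delta^\beta+3\delta\le\epsilon:=4^{-m}.$$
Take the largest $m$ with $\delta^{-6}\le n$. Then $m=\Theta(\log n)$.

**The instance.** Let $d=2m+2$, with orthonormal basis $a_0,\dots,a_{m+1},z_1,\dots,z_m$. Three *auxiliary* agents come first. They have the single experiments $a_0$, $a_1$ and $a_{m+1}$, at costs $\delta^6$, $1$ and $1$. Alone, the first takes at least $\delta^{-3}$ samples. The other two each take one sample and have $v^*=-2$.

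Next come $m$ *chain* agents. Chain agent $i$ has the experiments
$$a_i,\qquad b_i=\sqrt{1-\delta^2}\,a_0+\delta a_{i+1},\qquad z_i,$$
at costs $1$, $\tau_i\delta^2$ and $\delta^2$. Only $\tau_i\in\{1,2\}$ is private. We draw $\tau$ uniformly from $\{1,2\}^m$.

For large $m$ the instance is $n$-bounded. Only the condition on a partial sum $B=B_1+\dots+B_k$ needs checking. Every experiment $x$ of these $k$ agents satisfies $xx^\top\preceq3B$. The range of $B$ is spanned by basis vectors $v$, each of which is such an experiment or equals $(b_i-\sqrt{1-\delta^2}\,a_0)/\delta$ for two such experiments. So $vv^\top\preceq12\delta^{-2}B$, and the nonzero eigenvalues of $B$ are at least $\delta^2/(12d)\ge\delta^6$.

For any design, let $y_1$ be the auxiliary agent's weight on $a_1$. For $1\le i\le m$ put
$$y_{i+1}=\delta^2w_i(b_i),\qquad q_i=\delta^2w_i(z_i),\qquad s_i=a_i^\top Ma_i=w_i(a_i)+y_i .$$
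Whatever $J_i\preceq M$ chain agent $i$ receives, Lemma B.2(a) shows that her covariance has $\Sigma_{11}\ge1/s_i$. Let $\chi(s)=s-1-\log s\ge0$. By (13),
$$u_i\le-2-\chi(s_i)+y_i-\tau_iy_{i+1}-q_i .\tag{15}$$
With $y_i=0$ this gives $v_i^*\le-2$. The isolated design $(1,\delta^{-1},\delta^{-1})$ and (14) give $v_i^*\ge-2-\epsilon$.

**Step 1: a lower bound on OPT.** Let the auxiliary agents use their isolated designs, which is individually rational for them. Then $y_1=1$. With $\gamma=1/m$, set
$$w_i(a_i)=1-(1-\gamma)y_i,\qquad y_{i+1}=\frac{(1-3\gamma)y_i}{\tau_i},\qquad q_i=\gamma y_i .$$
Chain agent $i$ pays $1-q_i$. For large $m$,
$$q_i\ge m^{-1}(1-3/m)^m\,2^{-m}\ge\epsilon\ge\delta .$$
The scalar inequality $(s+t)^2\ge(1-\gamma)s^2-t^2/\gamma$ gives
$$b_ib_i^\top\succeq(1-\gamma)\delta^2a_{i+1}a_{i+1}^\top-m\,a_0a_0^\top .$$
Since $w_i(b_i)\le\delta^{-2}$ and $\delta^{-3}-m^2\delta^{-2}\ge\delta^{-2}$, it follows that
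$$M(w)\succeq D:=\delta^{-2}a_0a_0^\top+\sum_{i=1}^{m+1}a_ia_i^\top+\delta^{-2}\sum_{i=1}^mq_iz_iz_i^\top .$$
With the full pool, chain agent $i$ therefore has covariance at most
$$A_i^\top D^{-1}A_i\preceq\operatorname{diag}(1,2\delta^2,\delta^2/q_i)\preceq\operatorname{diag}(1,\delta,\delta).$$
By (14), her utility is at least $-2-\epsilon+q_i\ge-2\ge v_i^*$. So the design is individually rational. Since $\mathbb E\log\tau_i=\frac12\log2$,
$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\log\det D\ge2m\log\frac1\delta-\frac{m^2}4\log2-O(m\log m).\tag{16}$$

**Step 2: bounds from participation.** Fix a truthful, individually rational mechanism. A bar denotes expectation over its coins at a fixed profile, while $\mathbb E$ also averages over $\tau$.

Add the participation constraints of the auxiliary agent on $a_1$ and of chain agent $1$. Their outside options are at least $-2$ and $-3$, and their costs sum to at least $s_1$. By (13) and Jensen's inequality, $\bar s_1\le3+2\log\bar s_1$. Hence $\bar y_1\le\bar s_1\le7$ at every profile.

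Every experiment is a unit vector of cost at least $\delta^6$. Every agent has $v^*\ge-3$ and criterion value at most $-1+\log\operatorname{tr}M$. Adding all participation constraints gives
$$\delta^6\,\mathbb E\operatorname{tr}M\le(m+3)\big(2+\log\mathbb E\operatorname{tr}M\big),$$
so $\log\mathbb E\operatorname{tr}M=O(m)$.

**Step 3: help halves at each link.** Fix $\tau_{-i}$ and display only $\tau_i$. If agent $i$ has type $1$ and reports $2$, she obtains the truthful utility of type $2$ plus the cost saving $\bar y_{i+1}(2)$. This is at least $-2-\epsilon+\bar y_{i+1}(2)$. By (15), her truthful utility is at most $-2+\bar y_i(1)-\bar y_{i+1}(1)$. Therefore
$$\bar y_{i+1}(1)+\bar y_{i+1}(2)\le\bar y_i(1)+\epsilon .\tag{17}$$

Define
$$G_i=\max_{\tau_i,\dots,\tau_m}\ \mathbb E_{\tau_1,\dots,\tau_{i-1}}\,\bar y_i(\tau).$$
Averaging (17) over $\tau_1,\dots,\tau_{i-1}$ gives $2G_{i+1}\le G_i+\epsilon$. Since $G_1\le7$, we get $\mathbb Ey_i\le G_i\le14\cdot2^{-i}+\epsilon$. Participation and (15) now imply
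$$\mathbb E\chi(s_i)+\mathbb Eq_i\le\mathbb Ey_i+\epsilon\le16\cdot2^{-i}.$$
In particular $\mathbb Eq_i\le16\cdot2^{-i}$. Since $\chi(s)\ge s/2-1$, also $\mathbb Es_i\le18$.

**Step 4: comparison.** The diagonal entries of $M$ are $s_1,\dots,s_m$, then $\delta^{-2}q_1,\dots,\delta^{-2}q_m$, and two further entries bounded by $\operatorname{tr}M$. Hadamard's and Jensen's inequalities give
$$\mathbb E\log\det M\le2m\log\frac1\delta-\frac{m^2}2\log2+O(m).$$
Together with (16),
$$\frac1d\,\mathbb E\big[\mathrm{OPT}-\log\det M\big]\ge\frac m8\log2-O(\log m)=\Omega(\log n).$$
Some profile $\tau$ therefore has ratio $n^{\Omega(1)}$. ∎

## B Supporting Lemmas

The first two lemmas are standard (see [14, Chapter 3]). Both use the following fact for $J\succeq0$: the quantity $\sup_\theta(2v^\top\theta-\theta^\top J\theta)$ equals $v^\top J^\dagger v$ if $v$ lies in the range of $J$, and is infinite otherwise.

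**Lemma B.1.** *Let $J\succeq0$, and let $v$ lie in the range of $J$.*

*(a) If $J'\succeq J$, then $v^\top J'^\dagger v\le v^\top J^\dagger v$.*

*(b) $vv^\top\preceq(v^\top J^\dagger v)\,J$.*

*(c) If $0\preceq Z\preceq J$, then the range of $Z$ lies in that of $J$, $\operatorname{tr}(J^\dagger Z)\le\operatorname{rank}Z$, and $ZJ^\dagger Z\preceq Z$.*

*Proof.* Part (a) follows from the variational formula, and (b) is Cauchy–Schwarz. For (c), $\ker J\subseteq\ker Z$ gives the inclusion of ranges. The matrix $W=(J^\dagger)^{1/2}Z(J^\dagger)^{1/2}$ has eigenvalues in $[0,1]$ and the same rank as $Z$. So $\operatorname{tr}W\le\operatorname{rank}Z$ and $W^2\preceq W$. Conjugating the latter by $J^{1/2}$ gives the last claim. ∎

**Lemma B.2.** *Let $A$ have orthonormal columns, and define $C(J)$ for $J\succeq0$ as in Section 2.1.*

*(a) $C$ is monotone, and $AC(J)A^\top\preceq J$. In particular $C(J)\preceq A^\top JA$.*

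*(b) $C(0)=0$, and $C(J+AXA^\top)=C(J)+X$ for $X\succeq0$.*

*(c) If $C(J)\succ0$, then the range of $A$ lies in that of $J$, and $C(J)^{-1}=A^\top J^\dagger A$.*

*Proof.* Parts (a) and (b) are immediate from the minimum that defines $C$. For (c) and any vector $\xi$, group the vectors $\theta$ by the value $z=A^\top\theta$:
$$\sup_\theta\big(2\xi^\top A^\top\theta-\theta^\top J\theta\big)=\sup_z\big(2\xi^\top z-z^\top C(J)z\big)=\xi^\top C(J)^{-1}\xi .$$
The left side is thus finite. So $A\xi$ lies in the range of $J$, and the left side equals $\xi^\top A^\top J^\dagger A\xi$. ∎

**Lemma B.3.** *On an $n$-bounded instance under the D-criterion, every individually rational design $w$ satisfies $\operatorname{tr}M(w)\le4n^7$, and $c_k\cdot w_k\le12\,r_k\log n$ for all $k$.*

*Proof.* Agent $k$ can produce $B_k$ at cost $1$, so $v_k^*\ge-r_k(1+\log n)$. Put $X=n\operatorname{tr}M(w)$. By Lemma B.2(a), $C_k(M(w))\preceq(X/n)I$. Individual rationality then gives
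$$c_k\cdot w_k\le r_k(1+\log X).$$
By Assumption 2.1, $\operatorname{tr}M(w)\le n\sum_kc_k\cdot w_k$ and $\sum_kr_k\le n^2$. Hence
$$X\le n^4(1+\log X)\le2n^4\sqrt X,$$
so $X\le4n^8$. Finally, $1+\log(4n^8)\le12\log n$ for $n\ge2$. ∎
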